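\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Lower and Upper bounded Clusterings\\ before the bounds are known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for clustering with bounds on the cluster sizes need the bounds in advance. We show that the data can be arranged before the bounds are chosen. Every finite metric space has a single linear ordering such that every $k$-Center or $k$-Supplier instance on it, with one uniform bound and the other arbitrary, has a constant factor approximate solution whose clusters are intervals. The lower bounds are respected and the upper bounds are violated by a factor of $1+\epsilon$. If both bounds are arbitrary, such an ordering need not exist, whatever constant violation is allowed. For $k$-Median, Facility Location and $k$-Facility Location, one ordering serves every $k$ and all uniform bounds, with $1\pm\epsilon$ violation. The orderings are computable in polynomial time, and none of the violations can be removed.

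\medskip\noindent
\textbf{Keywords:} Hierarchical Clustering, Universal Ordering, Size Bounds, $k$-Supplier, $k$-Median, Facility Location.
\end{abstract}

\section{Introduction}

In lower and upper bounded clustering, every open facility $i$ must serve between $L_i$ and $U_i$ clients. Gupta, Grover and Dabas~\cite{GGD} study this constraint for $k$-Center (LUkC), $k$-Supplier (LUkS), $k$-Median (LUkM), Facility Location (LUFL) and $k$-Facility Location (LUkFL). They are motivated by a user who has only a rough idea of the right cluster size. They show that when one of the two bounds is uniform, a solution for the lower bounds and a solution for the upper bounds can be reconciled, at a constant loss in cost and in capacity.

Such a user will want to try many bounds, and the good clusterings for different bounds may look unrelated. This suggests asking whether the solutions for \emph{all} choices of the bounds can be reconciled:
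\begin{quote}
Can the clients be placed on a line, once, so that for any $k$ and any bounds announced later, some nearly optimal clustering consists of intervals?
\end{quote}
Data stored in this order would never have to be moved when the bounds change. We call a solution \emph{contiguous} if each of its clusters is an interval of the ordering. Throughout, $n$ is the number of clients and $0<\epsilon\le1$.

For LUkS and LUkC the answer is positive under the hypothesis of~\cite{GGD}. Their analysis uses uniformity through the inequality
\begin{equation}\label{eq:pivot}
\max_i L_i\le\min_i U_i,
\end{equation}
which holds whenever either bound is uniform. Our ordering does not even need to know the facilities.

\begin{theorem}\label{thm:center}
Given $\epsilon$ and the metric on the clients, an ordering with the following property can be computed in polynomial time. Consider any LUkS or LUkC instance on these clients, with any facilities, any $k$ and any bounds satisfying~\eqref{eq:pivot}. Every feasible solution of radius $r$ can be converted in polynomial time into a contiguous solution of radius $O(\epsilon^{-4}\log^2(2/\epsilon))\,r$. The new solution opens a subset of the same facilities, and every open facility $i$ has load in $[L_i,\ceil{(1+\epsilon)U_i}]$.
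\end{theorem}

The hypothesis cannot be dropped.

\begin{theorem}\label{thm:nonuniform}
Fix $\beta\ge1$. There are arbitrarily large client sets in the plane such that, for every ordering, some LUkC instance with general bounds has no contiguous solution with loads in $[L_i/\beta,\beta U_i]$ and approximation factor $o(\sqrt{\log n})$.
\end{theorem}

For the other three problems we consider uniform bounds. Let $\OPT(k,L,U)$ be the optimal cost with at most $k$ facilities and all loads in $[L,U]$.

\begin{theorem}\label{thm:median}
Given $\epsilon$, the clients, the facilities and their opening costs, an ordering with the following property can be computed in polynomial time. For every feasible triple $(k,L,U)$, one can find in polynomial time a contiguous solution of cost $\epsilon^{-O(1)}\OPT(k,L,U)$ that opens at most $k$ facilities, each at most once, with loads in $[\floor{(1-\epsilon)L},\ceil{(1+\epsilon)U}]$.
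\end{theorem}

Neither Theorem~\ref{thm:center} nor Theorem~\ref{thm:median} assumes a gap between the lower and the upper bounds. Each violation that they allow is needed, and so is a polynomial dependence on $1/\epsilon$.

\begin{theorem}\label{thm:violations}
In each of the following cases, there are arbitrarily large inputs on which every ordering has approximation factor $n^{\Omega(1)}$ for some triple $(k,L,U)$:
(i) LUkM, if loads must be at least $L-1$;
(ii) LUkM, if loads must be at most $U+1$;
(iii) LUkS, if loads must be at most $U+1$.
The other bound may be violated arbitrarily. Moreover, the factors in Theorems~\ref{thm:center} and~\ref{thm:median} must be $\epsilon^{-\Omega(1)}$.
\end{theorem}

Table~\ref{tab} collects the results. We have not tried to optimise the exponents.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Problem}&\textbf{Bounds}&\multicolumn{2}{c|}{\textbf{Violation}}&\textbf{Factor}\\
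&&lower&upper&\\\hline
LUkS, LUkC&one uniform&none&$1+\epsilon$&$\tilde O(\epsilon^{-4})$\\\hline
LUkS, LUkC&both general&$O(1)$&$O(1)$&$\Omega(\sqrt{\log n})$\\\hline
LUkS&both uniform&any&none&$n^{\Omega(1)}$\\\hline
LUkM, LUFL, LUkFL&both uniform&$1-\epsilon$&$1+\epsilon$&$\epsilon^{-O(1)}$\\\hline
LUkM&both uniform&none&any&$\Omega(n^{1/3})$\\\hline
LUkM&both uniform&any&none&$\Omega(n^{1/3})$\\\hline
\end{tabular}
\caption{What one ordering can achieve for all $k$ and all bounds of a given kind.}
\label{tab}
\end{table}

\subsection{Related Work}

Without size bounds, one hierarchy is within a constant factor of optimal for every $k$. Dasgupta and Long~\cite{DL} proved this for $k$-Center, and Plaxton~\cite{Pla} proved it for $k$-Median, building on~\cite{MP}. Lin et al.~\cite{LNRW} gave a general method that nests solutions of geometrically growing cost, and our outer loop follows it. See~\cite{AR} for the best possible factors for radius and diameter. In these results the only unknown is $k$. We know of no earlier constant factor guarantee that holds simultaneously over the size bounds. As a heuristic, Alpert and Kahng~\cite{AK} order the data along a space filling curve and then cut it into intervals of admissible sizes.

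Earlier work with both bounds treats one instance at a time. Friggstad et al.~\cite{FRS} approximate LUFL while violating both bounds, and Grover et al.~\cite{GGD21} violate only the upper bound. Ding et al.~\cite{DHHL} and R\"osner and Schmidt~\cite{RS} approximate LUkC without violation when the lower bound is uniform. For uniform bounds, the framework of~\cite{GGD} respects the lower bound and violates the upper bound by $2+\epsilon$ for LUkM and by $3+\epsilon$ for LUkFL. These violations drop by one when $2L\le U$. Arutyunova and Schmidt~\cite{AS} use nesting to combine lower bounds with a cardinality constraint. With upper bounds alone, $k$-Median has constant factor approximations with $1+\epsilon$ violation~\cite{BRU,DemLi,DaiLi}.

From the last three papers we borrow the idea that a group of about $1/\epsilon$ facilities can absorb a rounding error. We also use ball growing~\cite{Awe}, which Chakrabarty et al.~\cite{CKK} applied to capacitated $k$-Center, as well as filtering~\cite{CGTS}, assignment rounding~\cite{ST}, and the growth of unsatisfied components as in constrained forest algorithms~\cite{GW}.

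\subsection{High Level Idea}

We build nested partitions, one for each scale of cost, and make every block an interval. The blocks are not the clusters. A block is cut into clusters only after the bounds are announced, so one partition has to suit every instance whose optimum lies at its scale.

For LUkS, the difficulty is that we do not know where the capacity is. When the clusters of a solution are rounded to blocks, a block can lose one cluster, and that cluster may have served all of it. We therefore give each block a private \emph{donor}: a nearby ball that is at least as heavy as any cluster the block can lose, but is negligible in its own surroundings. Condition~\eqref{eq:pivot} provides a size threshold. Blocks below it can be served by the clusters that they contain, and blocks above it are large enough to absorb the lower bounds.

For LUkM, the difficulty is that there are about $\log n$ scales of $U$. Each may spend the whole budget on different merges, and we cannot afford even one facility beyond $k$. We show that it suffices to repair the \emph{smallest} scale at which too many facilities are needed, together with the scales near it. The merges made there save enough facilities for all larger scales.

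\subsection{Organisation of the Paper}
Section~\ref{sec:frame} sets up the framework. Sections~\ref{sec:center} and~\ref{sec:median} prove Theorems~\ref{thm:center} and~\ref{thm:median}. Section~\ref{sec:limits} proves the negative results, and Section~\ref{sec:end} lists what remains open.

\section{Framework}\label{sec:frame}

\noindent\textbf{Problem Definitions:}
We have clients $\C$, facilities $\F$ and a metric $d$ on $\F\cup\C$, in which distinct points may be at distance zero. A feasible solution opens at most $k$ facilities and assigns each client to an open facility. The clients assigned to $i$ form its \emph{cluster}. Their number, the \emph{load} of $i$, must lie in $[L_i,U_i]$, where $1\le L_i\le U_i$ are integers. LUkS minimises the \emph{radius}, which is the largest distance from a client to its facility, and LUkC is the case $\F=\C$. LUkFL minimises the sum of these distances plus the opening costs of the open facilities. LUkM is the case of zero opening costs, and LUFL is the case $k=|\F|$.

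The parts of a partition of $\C$ are called \emph{blocks}. When a partition is being coarsened, we call its blocks \emph{atoms}. The \emph{weight} $w(\cdot)$ of a set of atoms is the number of clients in it, and we identify the set with these clients. Both of our orderings come from Algorithm~\ref{alg:frame}.

\begin{algorithm}[h]
\DontPrintSemicolon
Compute a partition $\PP_0$ that handles the solutions of cost zero.\;
For $\ell=1,2,\dots$, coarsen $\PP_{\ell-1}$ to a partition $\PP_\ell$ that handles the solutions at the $\ell$-th scale. Consecutive scales differ by a factor $\Lambda=\epsilon^{-O(1)}$.\;
Order $\C$ so that every block of every $\PP_\ell$ is an interval.\;
\caption{Constructing the ordering}\label{alg:frame}
\end{algorithm}

Step 3 is possible because the partitions are nested. For Step 2 we need the two sided form of the rounding of Shmoys and Tardos~\cite{ST}.

\begin{lemma}\label{lem:round}
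Let items of positive sizes be assigned fractionally to bins, with a cost for each item--bin pair. In polynomial time we can find an integral assignment, within the support and of no greater cost, in which the load of each bin changes by at most the largest size in its support.
\end{lemma}
\begin{proof}
In each bin, list the fractions by decreasing item size and cut the list into slots of total fraction one, the last of which may be partial. Bipartite matching polytopes are integral. Hence there is a matching of no greater cost that uses every item once, every full slot once, and every partial slot at most once. The item matched to a slot is no larger than the fractional load of the preceding slot, and no smaller than that of the following slot. Summing over the slots gives both bounds.
\end{proof}

\section{$k$-Supplier and $k$-Center with one uniform bound}\label{sec:center}

In this section let $\delta=\epsilon/4$, $m=\ceil{1/\delta}$, $T=2+\ceil{\log_{1+\delta}(1/\delta)}$ and $h=(12m+1)(12T+1)$.

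\subsection{Constructing one level}

We are given a scale $\rho$ and atoms of diameter at most $\rho$. Let $H$ be the graph on the atoms in which two atoms are adjacent if they contain clients at distance at most $\rho$. The atoms met by a cluster of diameter at most $\rho$ form a clique of $H$.

Algorithm~\ref{alg:center} groups the atoms into \emph{pieces} and the pieces into blocks. It maintains a set $X$ of remaining atoms, and $N_t(v)$ denotes the ball of $t$ hops around $v$ in $H[X]$.

\begin{algorithm}[h]
\DontPrintSemicolon
Start with all atoms in $X$. While some $v\in X$ and $1\le t\le T$ satisfy $w(N_t(v))\le(1+\delta)w(N_{t-1}(v))$, remove $N_t(v)$ from $X$ as a \emph{peeled piece}. Its \emph{rim} is $N_t(v)\setminus N_{t-1}(v)$.\;
For the final $X$, let $D(v)=w(N_1(v))$. Scan $X$ by decreasing $D$, making an atom a \emph{leader} if it is more than $2T$ hops in $H[X]$ from all earlier leaders. Put each atom of $X$ in the \emph{cell} of its nearest leader in $H[X]$.\;
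For each leader $u$, let $\eta(u)$ be a leader of maximum $D$ in $N_{4T}(u)$. For each leader $a$, the cells of the leaders in $\eta^{-1}(a)$, if there are any, form one piece $G_a$.\;
Contract the pieces in $H$ to get $H'$. Choose a maximal set of vertices of $H'$ that are pairwise more than $6m$ hops apart. Form the blocks by sending each piece to the nearest chosen vertex.\;
\caption{One level for LUkS}\label{alg:center}
\end{algorithm}

\begin{lemma}\label{lem:structure}
The output of Algorithm~\ref{alg:center} has the following properties.
\begin{enumerate}
\item[(a)] The cell of a leader $u$ contains $N_2(u)$ and weighs at least $w(N_2(u))/\delta$.
\item[(b)] Every $v\in G_a$ lies in $N_{6T}(a)$ and has $D(v)\le D(a)$.
\item[(c)] Any two atoms of a block are at most $h$ hops apart in $H$.
\item[(d)] For every clustering whose clusters have diameter at most $\rho$, each block is a union of clusters or contains at least $m$ whole clusters.
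\end{enumerate}
\end{lemma}
\begin{proof}
(a) Leaders are more than $2T$ hops apart, so the cell contains $N_T(u)$. Since Step 1 has stopped, $w(N_T(u))\ge(1+\delta)^{T-2}w(N_2(u))\ge w(N_2(u))/\delta$.

(b) Let $v$ be in the cell of $u$, where $\eta(u)=a$. Then $v\in N_{2T}(u)\subseteq N_{6T}(a)$. By the order of the scan, some leader $u'\in N_{2T}(v)$ has $D(u')\ge D(v)$. As $u'\in N_{4T}(u)$, we get $D(a)\ge D(u')$.

(c) Atoms of one piece are at most $12T$ hops apart in $H$, and pieces of one block are at most $12m$ hops apart in $H'$.

(d) A block contains the ball of $3m$ hops around its chosen vertex in $H'$. If this ball is a whole component, then so is the block, and no cluster leaves it. Otherwise there is a shortest path of $3m$ hops starting at the chosen vertex. The pieces at positions $0,3,\dots,3(m-1)$ on it have disjoint closed neighbourhoods, all inside the block. Each of these pieces meets a cluster, and that cluster lies in its closed neighbourhood.
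\end{proof}

\subsection{Giving facilities to the blocks}

\begin{lemma}\label{lem:give}
Consider a feasible solution to an instance satisfying~\eqref{eq:pivot}, whose clusters have diameter at most $\rho$. We can give the blocks $B$ disjoint sets $J_B$ of its facilities, with integer loads in $[L_i,\ceil{(1+\epsilon)U_i}]$ that sum to $|B|$ over $J_B$. The original cluster of each facility in $J_B$ meets an atom within $6T+1$ hops of $B$.
\end{lemma}
\begin{proof}
We identify an open facility with its cluster. Fix $M$ with $L_i\le M\le U_i$ for all $i$. Call a block \emph{light} if $|B|\le mM$, and \emph{heavy} otherwise.

For a light block, let $J_B$ consist of the clusters contained in $B$. Their lower bounds sum to at most $|B|$. By Lemma~\ref{lem:structure}(d), their upper bounds sum to at least $|B|$. So suitable loads exist.

To supply the heavy blocks, we allocate the clusters in three ways. We shall show that a heavy block $B$ receives clusters of total size at least $(1-2\delta)|B|$.

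\emph{Type I.} A cluster that misses $X$ goes to the block of the last peeled piece that it meets. Consider a client of a peeled piece $S$ outside its rim. All neighbours of its atom are in $S$ or in earlier pieces, so its cluster goes to the block of $S$. The rim weighs at most $\delta w(S)$. Hence $B$ receives Type I clusters of total size at least $(1-\delta)|B\setminus X|$. This settles the blocks that miss $X$.

\emph{Type II.} For a heavy block $B$ that meets $X$, let its \emph{donor} $a(B)$ be a leader of maximum $D$ among those whose piece $G_a$ lies in $B$. Write $D_B=D(a(B))$. Distinct blocks have distinct donors, although a donor need not lie in its own block $B$.

If $a(B)$ lies in a heavy block, give $B$ all clusters that meet $N_1(a(B))$. Their total size is at least $D_B$. Their parts in $X$ lie in $N_2(a(B))$, so by Lemma~\ref{lem:structure}(a) no cluster is given twice, and none is contained in a light block.

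If $a(B)$ lies in a light block, give $B$ nothing. In this case Lemma~\ref{lem:structure}(a) shows that $D_B\le\delta mM<\delta|B|$. In both cases, $B$ receives Type II clusters of total size at least $D_B-\delta|B|$.

\emph{Type III.} Treat each remaining cluster $P$ as an item of size $|P\cap X|$, assigned to each block $B$ to the extent $|P\cap X\cap B|/|P\cap X|$. Round by Lemma~\ref{lem:round}. Let $B$ be heavy. The set $B\cap X$ is a union of cells, and Type II clusters cover at most a $\delta$ fraction of each cell. So the fractional load of $B$ is at least $(1-\delta)|B\cap X|$. A cluster that meets an atom $v$ of $B\cap X$ has $|P\cap X|\le D(v)\le D_B$, by Lemma~\ref{lem:structure}(b). Hence $B$ receives Type III clusters of total size at least $(1-\delta)|B\cap X|-D_B$.

The three amounts add up to $(1-2\delta)|B|$, as claimed. Types I and III give a cluster only to a block that it meets, so no heavy block has taken a cluster contained in a light block.

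We have $(1+\epsilon)(1-2\delta)\ge1$, and the size of a cluster is at most its upper bound. So among the facilities received by a heavy block $B$, there is a minimal set $J_B$ with $\sum_{i\in J_B}(1+\epsilon)U_i\ge|B|$. Minimality gives $(|J_B|-1)(1+\epsilon)M<|B|$. Therefore
\[
\sum_{i\in J_B}L_i\le|J_B|M<\frac{|B|}{1+\epsilon}+M\le(1-2\delta)|B|+\delta|B|\le|B|,
\]
and suitable loads exist. Finally, each cluster given to $B$ meets either $B$ or $N_1(a(B))$, and $a(B)$ is within $6T$ hops of $B$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:center}:}
Let $\Lambda=2h+1=O(\epsilon^{-2}\log(2/\epsilon))$. Let $\PP_0$ group the clients at distance zero from each other. Let $\rho_1$ be the least positive distance between clients, and put $\rho_{\ell+1}=\Lambda\rho_\ell$. Obtain $\PP_\ell$ from $\PP_{\ell-1}$ by Algorithm~\ref{alg:center} at scale $\rho_\ell$, stopping after the first scale that is at least the diameter of $\C$. By Lemma~\ref{lem:structure}(c), the blocks of $\PP_\ell$ have diameter at most $(2h+1)\rho_\ell=\rho_{\ell+1}$, as the next level requires.

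Take a feasible solution of radius $r$, and let $\Delta\le2r$ be its largest cluster diameter. If $\Delta=0$, we only permute clients within the blocks of $\PP_0$. Otherwise take the first $\ell$ with $\rho_\ell\ge\Delta$, so that $\rho_\ell\le2\Lambda r$. Cut each block of $\PP_\ell$ into intervals with the loads given by Lemma~\ref{lem:give}. Every client is then within $h+6T+1\le2h$ hops of an original client of its new facility. The radius is at most $(4h+1)\rho_\ell+r\le(4\Lambda^2+1)r$. \qed

\section{$k$-Median and Facility Location with uniform bounds}\label{sec:median}

In this section let $\delta=\epsilon/20$. We write $A\lesssim B$ if $A\le\delta^{-O(1)}B$, with an absolute constant in the exponent. We may assume $k\le|\F|$ and $U\le n$.

Every block now has a \emph{representative} in $\F\cup\C$, and $\cost(\PP)$ is the total distance from the clients to their representatives. For a possibly fractional assignment $x$ of clients to facilities, $c(x)$ is its service cost. Moving all clients to their representatives changes $c(x)$ by at most $\cost(\PP)$. Inside the proofs we therefore regard each atom as a weighted point.

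Fix a budget $Z\ge0$, and call $(k,L,U)$ \emph{affordable} if $\OPT(k,L,U)\le Z$. Starting from a partition of cost at most $Z$, we coarsen it three times: to provide facilities, to respect $k$, and to respect $L$. The property gained in each step survives further coarsening. We use two known algorithms.
\begin{itemize}
\item Facility Location with a uniform hard capacity has a polynomial time $4$-approximation. This is a weaker form of the result of~\cite{Agg}.
\item For $k$-Median with hard capacity $u$, one can find in polynomial time a solution with at most $k$ facilities, loads at most $\ceil{(1+\delta)u}$, and cost at most $\alpha=O(\delta^{-6})$ times the optimum~\cite[Theorem 1.2]{DaiLi}. We run it with $\ceil{1/\delta}$ copies of each client and the capacity scaled accordingly. This gives a fractional assignment with loads at most $(1+2\delta)u$.
\end{itemize}

\subsection{Combining several upper bounded solutions}

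\begin{lemma}\label{lem:tree}
Let $G$ be a graph on atoms with total edge length $\lambda$, and let $\theta>0$. At a moving cost of at most $2\theta\lambda$, we can divide each component of $G$ into groups and gather each group at a point, so that every group is a whole component or has weight at least $\theta$.
\end{lemma}
\begin{proof}
Process a rooted spanning tree of each component from the leaves up. A vertex adds itself to the atoms passed up by its children. If the total weight is at least $\theta$, it closes a group there. Otherwise it passes these atoms to its parent. Whatever is left at the root joins a closed group of the component, or forms the only group if there is none. Each edge carries weight less than $\theta$ at most twice.
\end{proof}

For $V>0$ let $\kappa(\PP,V)=\sum_{B\in\PP}\ceil{|B|/V}$. This is the number of facilities of capacity $V$ needed to serve the blocks separately. Merging two blocks never increases $\kappa$, and decreases it by at most one.

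\begin{lemma}\label{lem:combine}
Let $\cost(\PP)\lesssim Z$. For $t=1,\dots,R$, let $x^t$ be a fractional assignment with $c(x^t)\lesssim Z$ that uses at most $k_t$ facilities, with loads at most $V_t$. Put $V=\min_tV_t$. Suppose that $V\ge1$, $R\lesssim1$ and $\max_tV_t\lesssim V$. Then we can compute a coarsening $\QQ$ with $\cost(\QQ)\lesssim Z$ and
\[
\kappa(\QQ,(1+5\delta)V_t)\le k_t\qquad\text{for all }t.
\]
If $R=1$, we also get a fractional assignment $x$ to the facilities of $x^1$, with $c(x)\lesssim Z$ and loads at most $(1+5\delta)V$, in which no facility serves two blocks of $\QQ$.
\end{lemma}
\begin{proof}
Let $\tau=\delta^2V$. Call an atom \emph{small} if it weighs less than $\tau$, and \emph{large} otherwise.

\emph{Rounding.} By Lemma~\ref{lem:round}, make each $x^t$ integral on the small atoms. Then go through all pairs $(t,i)$. If the remaining small atoms that $x^t$ assigns to $i$ weigh at least $\tau$ in total, merge them into one large atom located at $i$. The total moving cost is at most $\sum_tc(x^t)\lesssim Z$. Afterwards, in every $x^t$, the small atoms at any one facility weigh less than $\tau$.

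Cut each large atom into equal \emph{fragments} of weight in $[\tau,2\tau)$, and make each $x^t$ integral on the fragments by Lemma~\ref{lem:round}. We still have $c(x^t)\lesssim Z$, and the loads are at most $V_t+3\tau\le(1+\delta)V_t$. A facility used by $x^t$ is \emph{busy} in $x^t$ if it holds a fragment. Its \emph{anchor} is then the nearest atom with a fragment at that facility. Let $b_t$ be the number of facilities used by $x^t$ that are not busy.

\emph{Large atoms.} Define a graph $G$ on the large atoms as follows. For every $t$ and every busy facility of $x^t$, join its anchor to the other atoms that have a fragment there. The total length is at most $2\sum_tc(x^t)/\tau$. Apply Lemma~\ref{lem:tree} with $\theta=2\max_tV_t/\delta$. Since $\theta\lesssim\tau$, the moving cost is $\lesssim Z$.

\emph{Small atoms.} Each $t$ suggests a way of placing the small atoms. Those at a busy facility join the group of its anchor, and those at any other facility form a block of their own, located at that facility. This costs $\lesssim Z$. Indeed, the small atoms at a busy facility weigh less than a fragment of the anchor at that facility, so their journey onward from the facility can be charged to that fragment.

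Let $a_t(g)$ be the weight that joins group $g$ in this way, and put $e_t=\sum_g\floor{a_t(g)/(\delta V)}$. We obtain $\QQ$ by following the suggestion of an index $t_0$ that minimises $b_t+e_t$.

\emph{Counting.} Fix $t$ and let $Y=(1+4\delta)V_t$. For $w>0$ and $a\ge0$ we have
\[
\left\lceil\frac{w+a}{Y+\delta V}\right\rceil\le\left\lceil\frac wY\right\rceil+\left\lfloor\frac a{\delta V}\right\rfloor .
\]
The blocks made only of small atoms weigh less than $\tau$. By the choice of $t_0$,
\begin{equation}\label{eq:count}
\kappa(\QQ,(1+5\delta)V_t)\le\sum_g\ceil{w(g)/Y}+e_t+b_t .
\end{equation}
Each busy facility of $x^t$ has all its fragments in one component of $G$. Consider a component $K$ with $p$ such facilities. It contributes at most $\floor{p\tau/(\delta V)}=\floor{\delta p}$ to $e_t$. Also $w(K)\le p(1+\delta)V_t$. Since $(1+\delta)^2\le(1-\delta)(1+4\delta)$, this gives
\[
(1+\delta)w(K)/Y\le(1-\delta)p .
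\]
If $K$ is a single group, it contributes at most $\ceil{(1-\delta)p}$ to the sum in~\eqref{eq:count}. Otherwise each of its groups has $w(g)\ge\theta\ge Y/\delta$. Then $\ceil{w(g)/Y}\le(1+\delta)w(g)/Y$, and the same bound holds. As $\ceil{(1-\delta)p}+\floor{\delta p}=p$, the right side of~\eqref{eq:count} is at most the number of facilities used by $x^t$, which is at most $k_t$.

\emph{The case $R=1$.} In the rounded $x^1$, a facility can serve two blocks only within a component that was split into several groups. We reassign just the blocks of these components, each of which has $|B|\ge2V/\delta$. Put $V'=(1+\delta)V$. Treat their facilities as items of size one. Assign $i$ to $B$, at cost equal to its distance from the representative of $B$, to the extent of the load of $B$ at $i$ divided by $V'$. The rest of $i$ goes to a dummy bin at no cost.

By Lemma~\ref{lem:round}, each such $B$ gets at least $|B|/V'-1\ge(1-\delta)|B|/V'$ facilities of its own, and their distances to the representatives add up to $\lesssim Z/V'$. Spread $B$ evenly over these facilities. The loads are at most $V'/(1-\delta)\le(1+5\delta)V$, and the cost is $\lesssim Z$.
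\end{proof}

\subsection{Respecting the cardinality constraint for every upper bound}

Lemma~\ref{lem:combine} handles only a narrow range of capacities. We now show that one well chosen range is enough.

\begin{lemma}\label{lem:k}
If $\cost(\PP)\lesssim Z$, we can compute a coarsening $\QQ$ with $\cost(\QQ)\lesssim Z$ such that $\kappa(\QQ,(1+\epsilon)U)\le k$ for every affordable $(k,L,U)$.
\end{lemma}
\begin{proof}
Let $u_t=(1+\delta)^t$ for $0\le t\le\ceil{\log_{1+\delta}n}$. Let $k_t$ be the least $k$ for which the $k$-Median algorithm with capacity $\floor{u_t}$ returns an assignment $x^t$ of cost at most $\alpha Z$. Discard $t$ if there is no such $k$. If all indices are discarded, no triple is affordable. Put $V_t=(1+2\delta)u_t$ and $W_t=(1+5\delta)V_t$.

For an affordable triple, the least $t$ with $u_t\ge U$ has $k_t\le k$ and $(1+\delta)W_t\le e^{9\delta}U\le(1+\epsilon)U$. So it suffices to achieve
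\begin{equation}\label{eq:goal}
\kappa(\QQ,(1+\delta)W_t)\le k_t\qquad\text{for all }t.
\end{equation}

First apply Lemma~\ref{lem:combine} to a single $x^t$ with the smallest $k_t$. The result $\PP'$ has $|\PP'|\le k_t$ for all $t$. If $\PP'$ satisfies~\eqref{eq:goal}, we are done. Otherwise let $s$ be the smallest index at which it fails, and write $W=W_s$. Apply Lemma~\ref{lem:combine} to $\PP'$ and to all $x^t$ with $W\le W_t<12W/\delta$, obtaining $\QQ$. Then~\eqref{eq:goal} holds for these indices, and it holds for $t<s$ because $\QQ$ coarsens $\PP'$.

It remains to consider $W_t\ge12W/\delta$. Let $\mu=|\PP'|-|\QQ|$ be the number of merges. We have
\[
\kappa(\PP',W)-\mu\le\kappa(\QQ,W)\le k_s<\kappa(\PP',(1+\delta)W),
\]
and so $\mu>\kappa(\PP',W)-\kappa(\PP',(1+\delta)W)$. Every block of $\PP'$ contributes a nonnegative amount to this difference. A block of weight $w\ge4W/\delta$ contributes at least
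\[
\frac{\delta w}{(1+\delta)W}-1\ge\frac{\delta w}{4W}.
\]
Hence such blocks weigh at most $4W\mu/\delta$ in total. At most $2\mu$ blocks of $\PP'$ take part in merges. It follows that the blocks of $\QQ$ of weight at least $4W/\delta$ weigh at most $12W\mu/\delta$ in total. Therefore
\[
\kappa(\QQ,W_t)\le|\QQ|+\frac{12W\mu}{\delta W_t}\le|\QQ|+\mu=|\PP'|\le k_t. \qedhere
\]
\end{proof}

\subsection{Handling every lower bound}

Say that a weight $w$ \emph{fits} $[a,b]$ if $qa\le w\le qb$ for some integer $q\ge1$. A sum of weights that fit $[a,b]$ also fits it. Taking $q=\ceil{w/L}$ shows that
\begin{equation}\label{eq:big}
\text{every }w\ge L/\delta\text{ fits }[(1-\delta)L,L].
\end{equation}

\begin{lemma}\label{lem:L}
If $\cost(\PP)\lesssim Z$, we can compute a coarsening $\QQ$ with $\cost(\QQ)\lesssim Z$ such that, for every affordable $(k,L,U)$, the weight of every block fits $[(1-2\delta)L,(1+3\delta)U]$.
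\end{lemma}
\begin{proof}
\emph{Removing small atoms.} Let $r_L(v)$ be the least radius of a ball around atom $v$ that has weight at least $L/2$. At least half of a cluster lies within twice its average service cost of its facility. So a solution with loads at least $L$ has service cost at least $\frac13\sum_vw(v)r_L(v)$. Let $L^*\le n$ be the largest integer with
\[
\sum_vw(v)r_{L^*}(v)\le3(Z+\cost(\PP)).
\]
Then $L^*\ge1$, and every affordable triple has $L\le L^*$.

Write $r=r_{L^*}$. Scan the atoms by increasing $r$, selecting $v$ unless an earlier selected atom is within distance $2r(v)$. Merge each atom into the nearest selected one. Atom $v$ moves by at most $2r(v)$, so the cost is $\lesssim Z$. A selected atom $v$ collects its whole ball of radius $r(v)$. From now on, every atom therefore weighs at least $L^*/2$. Let $Z'\lesssim Z$ be $Z$ plus the cost of this new partition.

\emph{Reducing the number of cases.} By~\eqref{eq:big}, triples with $L\le\delta L^*/2$ need nothing more. For the others, round $L$ down to a power $L'$ of $1+\delta$. Round $U$ up to a power $U'$ of $1+\delta$ if $U\le L^*/\delta$, and put $U'=\infty$ otherwise. There are $\lesssim1$ possible pairs $(L',U')$.

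\emph{One graph for each pair.} Fix a pair and start with the empty graph on the atoms. Call a component \emph{bad} if its weight does not fit $[(1-\delta)L',(1+\delta)U']$. In each round, every bad component $K$ adds a shortest edge leaving it, of length $\lambda_K$. A component that is bad after a round strictly contains one that was bad before it. By~\eqref{eq:big}, a bad component has fewer than $2/\delta$ atoms. So there are at most $2/\delta$ rounds.

Suppose that the pair comes from an affordable triple. Take a solution with loads in $[L',U']$ and service cost at most $Z'$. For a cluster $P$, put $\nu(P,K)=\min\{|P\cap K|,|P\setminus K|\}$. We claim that $\sum_P\nu(P,K)\ge\delta L'$ for every bad $K$. Otherwise $w(K)$ differs by less than $\delta L'$ from the total size of the $q$ clusters that have a majority in $K$. Here $q\ge1$, because $w(K)\ge L^*/2$. Thus $w(K)$ fits, which is a contradiction. In particular, a bad component has an edge leaving it.

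Let $c(P)$ be the service cost of $P$. Summing over the bad components of one round,
\[
\sum_K\lambda_K\nu(P,K)\le\frac2{|P|}\sum_K\lambda_K|P\cap K|\,|P\setminus K|\le\frac2{|P|}\sum_{j,j'\in P}d(j,j')\le4c(P).
\]
So the round adds length at most $4Z'/(\delta L')$. We discard a pair if some round exceeds this length or cannot be carried out. No pair that comes from an affordable triple is discarded.

\emph{Combining the graphs.} The union of the remaining graphs has length $\lesssim Z/L^*$. Apply Lemma~\ref{lem:tree} to it with $\theta=L^*/\delta$, at cost $\lesssim Z$, and let $\QQ$ consist of the groups. A group of weight at least $\theta$ fits by~\eqref{eq:big}. A lighter group is a union of components that are not bad, so it fits $[(1-\delta)L',(1+\delta)U']$. If $U'$ is finite, this interval lies in $[(1-2\delta)L,(1+3\delta)U]$. If $U'=\infty$, the group weighs less than $U$, and we can take $q=1$.
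\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:median}:}
We first construct one level from a budget $Z$ and a partition of cost at most $Z$. Let $U_0$ be the least capacity for which the Facility Location algorithm returns a solution of total cost at most $4Z$. If there is none, no triple is affordable, and we keep the partition. Otherwise every affordable triple has $U\ge U_0$. Apply Lemma~\ref{lem:combine} with $R=1$ to this solution, and then apply Lemmas~\ref{lem:k} and~\ref{lem:L}.

We obtain a partition $\QQ$ and a fractional assignment $x$, both of cost $\lesssim Z$. The facilities of $x$ have total opening cost at most $4Z$ and loads at most $(1+\epsilon/4)U_0$. None of them serves two blocks of $\QQ$. For each block, list the facilities that serve it by increasing distance from its representative.

Let $(k,L,U)$ be affordable. Cut each block $B$ into $q_B=\ceil{|B|/((1+\epsilon)U)}$ intervals whose sizes differ by at most one. By Lemma~\ref{lem:k}, there are at most $k$ intervals. The integer $q$ provided by Lemma~\ref{lem:L} is at least $q_B$, so
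\[
(1-\epsilon)L\le|B|/q_B\le(1+\epsilon)U.
\]
This gives the stated loads.

We serve the intervals of $B$ from the first $q_B$ facilities on its list. In $x$, any $q_B-1$ facilities hold at most
\[
\frac{1+\epsilon/4}{1+\epsilon}\,|B|\le(1-\epsilon/4)|B|
\]
clients of $B$. So the list is long enough, and at least $\epsilon|B|/4$ clients of $B$ are served in $x$ by the $q_B$-th or a later facility. Our service cost is therefore at most
\[
\cost(\QQ)+\frac4\epsilon\bigl(c(x)+\cost(\QQ)\bigr).
\]
Hence there is a $\Lambda=\delta^{-O(1)}$, $\Lambda\ge2$, such that both $\cost(\QQ)$ and the total cost of our solution are at most $\Lambda Z$.

Now run Algorithm~\ref{alg:frame}, starting from singletons with budget $Z_0=0$. Let $Z_1$ be the least positive distance or opening cost, and put $Z_{\ell+1}=\Lambda Z_\ell$. Stop after the first budget that exceeds the cost of every solution; this takes polynomially many levels. Each level has cost at most the next budget, as required. Every feasible triple is affordable at some level with $Z_\ell\le\Lambda\OPT(k,L,U)$, which yields cost at most $\Lambda^2\OPT(k,L,U)$. To answer a query, try all levels and return the cheapest valid solution. \qed

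\section{Limits of a single ordering}\label{sec:limits}

In all our examples the clients sit at \emph{sites}, with one usable facility at each site. Each family of instances includes one of optimal cost zero in which every site serves itself. An ordering with a finite approximation factor must therefore keep each site contiguous, and we regard it as an ordering of the sites.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:nonuniform}:}
Let $R$ be a large integer and $Q=\ceil{4\beta}$. For $a=0,1,2$, place $Q^a$ clients at $z_a=(aR^2,R)$. For $t=0,\dots,2R^2$, place $Q^{t+3}$ clients at $y_t=(t,0)$. Then $R=\Omega(\sqrt{\log n})$. Let $k$ be the number of sites. A facility is disabled by setting both its bounds above $\beta n$.

In the basic instance, each site has one facility with both bounds equal to the weight of the site, and all other facilities are disabled. For a site $u$ and a heavier site $v$, the instance $I(u,v)$ also disables the facility at $u$ and adds $w(u)$ to both bounds at $v$. Its optimal radius is at most $d(u,v)$.

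Let $A$ be a run of consecutive sites whose heaviest site is $u$, so that $w(u)\le w(A)<2w(u)$. Consider a solution to $I(u,v)$ with violation $\beta$. An open facility at a site heavier than $u$ has load at least $Qw(u)/\beta>w(A)$. The facilities at sites lighter than $u$ have total load at most $\beta w(u)/(Q-1)<w(A)$. So $A$ is not a union of clusters. If the solution is contiguous, some cluster meets both $A$ and a site next to $A$.

Suppose that the ordering has factor less than $R/2$. Let $A$ be a maximal run of $y$-sites, with heaviest site $y_t$. If $t<2R^2$, then $I(y_t,y_{t+1})$ has optimum at most $1$, but it forces a cluster that meets a $y$-site and a $z$-site. That cluster has radius at least $R/2$, which is impossible. So the $y$-sites form a single run.

Some $z_a$ is not next to this run. The instance $I(z_a,y_{aR^2})$ has optimum at most $R$, but it forces a cluster that meets two $z$-sites. That cluster has radius at least $R^2/2$, a contradiction. \qed

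\medskip\noindent\textbf{Proof of Theorem~\ref{thm:violations}:}
(i) Take $m+1$ sites at pairwise distance one, where $m\ge3$, and let $S=m^2$. One site, the hub, has $S+2m$ clients, and the others have $S-2$ each. Then $\OPT(m+1,S,n)\le2m$.

Suppose that a contiguous solution with loads at least $S-1$ costs less than $m^2/8$. Then every facility serves some client of its own site, so the clusters appear in the same order as the sites. After reversing the order if necessary, the hub is not among the first $\ceil{m/2}$ sites. For $t\le\ceil{m/2}$, site $t$ ends at position $t(S-2)$, and cluster $t$ ends at position $t(S-1)$ or later. So cluster $t$ contains at least $t$ clients of other sites. Summing over $t$ gives cost at least $m^2/8$, a contradiction. The factor is thus at least $m/16=\Omega(n^{1/3})$.

(ii) Give the hub $S-2m$ clients and the other sites $S+2$ each, and use the triple $(m+1,1,S)$. Now site $t$ ends at position $t(S+2)$, and cluster $t$ ends at position $t(S+1)$ or earlier. So at least $t$ clients of site $t$ are served elsewhere, and we conclude as in (i).

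(iii) Let $\ell=R^2+1$, $N=\ell^2$, $s=N+1$ and $U=2sN$. The sites are the pairs $(a,b)$ with $1\le a,b\le\ell$, where $a$ is the \emph{row}. The distance between $(a,b)$ and $(a',b')$ is $|b-b'|$, plus $R$ if $a\ne a'$. Sites with $b=1$ have $U-(\ell-1)s$ clients and the others have $U+s$, so $n=NU$. Suppose that the ordering has factor less than $R/2$.

The triple $(N,1,U)$ has optimum at most $1$: for $b\ge2$, site $(a,b)$ sends $(\ell-b+1)s$ of its clients to $(a,b-1)$. So there is a contiguous solution with loads at most $U+1$ in which no cluster meets two rows. Its first $t$ clusters hold between $tU-N$ and $tU+N$ clients. Site boundaries lie at multiples of $s$, and $s>N$ divides $U$. Hence the row can change only at a position divisible by $U$.

A prefix consisting of $p$ sites with $b=1$ and $p'$ other sites has weight congruent to $s(p'-(\ell-1)p)$ modulo $U$. This is zero only if $p'=(\ell-1)p$, in which case the prefix has $\ell p$ sites. So the row changes at most $\ell-1$ times, and every row is contiguous.

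The triple $(\ell,1,n)$ has optimum at most $R$, by clustering according to $b$. But any $\ell$ intervals leave some row uncut, which gives radius at least $(\ell-1)/2=R^2/2$. This contradiction shows that the factor is at least $R/2=\Omega(n^{1/12})$.

Finally, taking $\epsilon=1/S$ in (i) and $\epsilon=1/U$ in (iii) gives the factors $\Omega(\epsilon^{-1/2})$ and $\Omega(\epsilon^{-1/8})$. \qed

\section{Conclusion and Future Work}\label{sec:end}

One ordering of the clients supports constant factor approximations for all choices of $k$ and of the size bounds, provided that one bound is uniform for the radius objective and both are uniform for the sum objectives. For the radius objective, the assumption that lets two solutions be combined in~\cite{GGD} also lets all solutions be laid along one line, and without it this can be impossible.

\medskip\noindent\textbf{Future Work:}
We do not know whether Theorem~\ref{thm:median} extends to non-uniform bounds. The proof of Theorem~\ref{thm:nonuniform} does not apply there, since serving a light site from far away adds little to a sum. It would also be interesting to determine the right exponents of $1/\epsilon$.

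\end{document}
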